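\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\RR{\mathbb R}
\def\eps{\varepsilon}
\def\one{\mathbf 1}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Optimal Learning-Rate Range for\\ High-Dimensional Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Lou, Schmidt-Hieber and Wu (2025) proved that stochastic gradient descent (SGD) contracts in the $q$-th moment of the $\ell^s$-norm for constant learning rates below $2\mu/(\max\{q,s\}L^2)$. Here $\mu$ measures strong convexity and $L$ bounds the norm of the gradient increments. Under the same assumptions, we prove contraction on a range that can be larger by a factor of the order of the dimension $d$. The new range is governed by the variances of single coordinates, and $L$ enters only through a large-jump term. For the max-norm choice $s\approx\log d$ and $2<q\le s$, the range is optimal up to a universal constant whenever the noise dominates $\mu$: beyond it, SGD can diverge exponentially fast. For least squares with sparse designs, or with designs having six moments, the guaranteed learning rate rises from at most $1/(d^2\log d)$ to the sharp order $1/(d\log d)$. We also weaken the $\ell^s$-type convexity assumption and bound the errors of SGD and its average on the enlarged range.
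\end{abstract}

\section{Introduction}

SGD is commonly run with a constant learning rate. The largest rate at which it remains stable determines how quickly it can forget its starting point. For high-dimensional models one wants to know how this rate depends on the dimension, particularly when errors are measured in the max-norm.

Consider the minimization of $G(\beta)=\EE g(\beta,\xi)$ over $\beta\in\RR^d$. From i.i.d.\ samples $\xi_1,\xi_2,\ldots$, SGD with learning rate $\alpha>0$ computes
\[
\beta_k=\beta_{k-1}-\alpha\nabla g(\beta_{k-1},\xi_k),\qquad k\ge1 .
\]
Let $\beta_k'$ be the sequence driven by the same samples from another starting point. The geometric-moment contraction (GMC) property \cite{WS} asks for some $r<1$ with
\begin{equation}\label{gmc}
\big\||\beta_k-\beta_k'|_s\big\|_q\le r^k|\beta_0-\beta_0'|_s\qquad\text{for all }k,\ \beta_0,\ \beta_0' .
\end{equation}
Theorem 1 of Li, Lou, Schmidt-Hieber and Wu \cite{LLSW}, on which their other results rest, gives \eqref{gmc} for
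\begin{equation}\label{old}
\alpha<\frac{2\mu}{\max\{q,s\}L^2}.
\end{equation}
For linear regression and $s\approx\log d$, they deduce learning rates of order at most $1/(d^2\log d)$. The Euclidean theory allows the order $1/d$.

The constant $L$ records the size of the largest coordinate of a gradient increment. Condition \eqref{old} treats every coordinate as if it were that large at every step. This is wasteful for sparse or heavy-tailed gradients, whose largest coordinate changes position from one step to the next. We therefore also use a constant $V\le L$ that bounds the coordinates one at a time, and we determine the stable range in terms of $\mu$, $V$ and $L$.

\subsection{Our Contributions}

\textbf{(1) A Larger Range of Learning Rates.} With $m=\max\{q,s\}$ and $p=\min\{q,s\}$, we prove \eqref{gmc} for every $\alpha$ below
\begin{equation}\label{astar}
\alpha^*=\frac{b}{101}\min\Big\{1,\frac{\lambda}{m}\Big\},\qquad
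b=\Big(\frac{\mu}{L^p}\Big)^{\frac1{p-1}},\qquad
\lambda=\log\Big(1+\frac{\mu}{bV^2}\Big).
\end{equation}
No assumption is added to those of \cite{LLSW}. The order of $\alpha^*$ is never smaller than that of \eqref{old}, and it can be larger by a factor $d$. We also obtain contraction under a weaker condition on $G$, which is necessary when $G$ is quadratic \textit{(Section~\ref{sec:gmc})}.

\textbf{(2) Moment Bounds on the Enlarged Range.} We bound the errors of SGD and averaged SGD (ASGD). The leading terms involve coordinatewise variances in place of moments of the norm of the noise \textit{(Section~\ref{sec:mom})}.

\textbf{(3) Optimality.} In the max-norm regime we construct losses on which SGD diverges once $\alpha$ exceeds a universal multiple of $\alpha^*$. Both the factor $m\approx\log d$ and the logarithm $\lambda$ in \eqref{astar} are thus needed. For least squares we obtain the sharp order $1/(d\log d)$ \textit{(Section~\ref{sec:opt})}.

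\subsection{Related Works}

\textit{Constant Learning Rate.} The Markov chain view of SGD is developed in \cite{DDB}. Li, Lou, Richter and Wu \cite{LLRW} prove Euclidean GMC for all $q>1$ and show that their range is sharp for $q=2$. For $q\ge2$ their threshold is at most $2\mu/((q-1)L^2)$. The $\ell^s$ theory is due to \cite{LLSW}, and the later work \cite{LHY} retains a restriction of the form \eqref{old}.

\textit{Stochastic Approximation in General Norms.} Chen et al.\ \cite{CMSS} and Chandak \cite{Ch} treat contractions in arbitrary norms with multiplicative noise. Their step-size conditions use the second moment of the norm of the noise, with a factor $\log d$ for the max-norm. Coordinatewise variances appear in the error bounds of \cite{Wa,Mou}. Our question is the stability range itself. The proof of Theorem~\ref{thm:relax} uses the noise-averaging device of \cite{Wa,BC,Ch}.

\textit{Moment Inequalities.} Lemma~\ref{lem:key} refines the one-step inequality of Rio \cite{Rio} and its $\ell^s$ version in \cite{LLSW}, whose second-derivative computation we reuse. Separating a variance term from a large-jump term goes back to Bennett \cite{Be} and Rosenthal \cite{Ro}, and Pinelis \cite{Pi} balances the two by a free parameter. Coordinatewise versions for sums and martingales are given in \cite{CCK,DY,BK}. We use this idea in a one-step form that keeps the drift term intact.

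\subsection{Notation}

Throughout, $s,q\ge2$ are real numbers, $m=\max\{q,s\}$ and $p=\min\{q,s\}$. We write $|x|_s$ for the $\ell^s$-norm, $\|A\|_s$ for the induced norm of a matrix, and $\|X\|_q=(\EE|X|^q)^{1/q}$ for a random variable. The vector $x^{\odot(s-1)}$ has entries $|x_i|^{s-2}x_i$, and $x\odot y$ is the entrywise product. Scalar functions act on vectors entrywise. For a random vector $y$, put
\[
[y]_s=\Big(\sum_{i=1}^d\|y_i\|_2^s\Big)^{1/s}.
\]
By the inequalities of Jensen and Minkowski, $|\EE y|_s\le[y]_s\le\||y|_s\|_2$. Let $s_d$ be the smallest even integer above $\log d$, so that $|x|_\infty\le|x|_{s_d}\le e|x|_\infty$. The constants $c,C$ are universal unless stated otherwise.

\section{Contraction and Stationarity of SGD}\label{sec:gmc}

We take $g(\cdot,\xi)$ to be differentiable, with $\nabla G=\EE\nabla g$.

\begin{assumption}[Strong convexity, $\ell^s$-norm]\label{a1}
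There is $\mu>0$ such that, for all $\beta,\beta'$,
\[
\langle(\beta-\beta')^{\odot(s-1)},\nabla G(\beta)-\nabla G(\beta')\rangle\ge\mu|\beta-\beta'|_s^s .
\]
\end{assumption}

This implies ordinary $\mu$-strong convexity (Section~\ref{sec:min}). Hence $G$ has a unique minimizer $\beta^*$, and the coercivity assumed in \cite{LLSW} is automatic.

\begin{assumption}[Stochastic Lipschitz continuity, $\ell^s$-norm]\label{a2}
There are constants $0<V\le L$ and $0<\sigma\le M$ such that, for all $\beta,\beta'$,
\begin{align*}
\big\||\nabla g(\beta,\xi)-\nabla g(\beta',\xi)|_s\big\|_q&\le L|\beta-\beta'|_s,&
\big\||\nabla g(\beta^*,\xi)|_s\big\|_q&\le M,\\
[\nabla g(\beta,\xi)-\nabla g(\beta',\xi)]_s&\le V|\beta-\beta'|_s,&
[\nabla g(\beta^*,\xi)]_s&\le\sigma .
\end{align*}
\end{assumption}

The first line is Assumption 3 of \cite{LLSW}. It implies the second with $V=L$ and $\sigma=M$, so the second line only names two possibly smaller constants. H\"older's inequality gives $\mu\le V$. For $\delta\in(0,1]$, define
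\[
\eps_\delta(v,l)=\frac{m-1}{2}\,e^{2m\delta}v^2+\delta\Big(\frac{5l}{\delta}\Big)^p .
\]

\begin{theorem}[Contraction and stationarity]\label{thm:gmc}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $0<\alpha<\alpha^*$ with $\alpha^*$ as in \eqref{astar}. Then \eqref{gmc} holds with
\[
r=1-\alpha\mu\,(1-\alpha/\alpha^*).
\]
There is a unique stationary distribution $\pi_\alpha$. It has a finite $q$-th moment, and $\beta_k\Rightarrow\pi_\alpha$ from every starting point.

More generally, these conclusions hold for any $\alpha>0$ and $\delta\in(0,1]$ with $r=1-\alpha\mu+\eps_\delta(\alpha V,\alpha L)$, provided that this number is less than one.
\end{theorem}

By Lemma~\ref{lem:cal} below,
\[
\alpha^*\ge\frac1{146\,m}\min\Big\{\frac{\mu}{V^2},\Big(\frac\mu{L^p}\Big)^{\frac1{p-1}}\Big\}\ge\frac{\mu}{146\,mL^2}.
\]
So the dependence on $L$ improves from $L^{-2}$ to $L^{-p/(p-1)}$. When $\lambda\to0$, the choice $\delta=\sqrt\lambda/m$ in the last part of the theorem gives contraction for
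\[
\alpha<(1-o(1))\,\frac{2\mu}{(m-1)V^2}.
\]
In that regime $V$ replaces $L$ in \eqref{old} with no loss in the constant.

For large $s$, Assumption~\ref{a1} is close to diagonal dominance of the Hessian \cite{LLSW}. It can be relaxed if a constant factor is allowed in \eqref{gmc}.

\begin{theorem}[Contraction without diagonal dominance]\label{thm:relax}
Let $G\in C^2$. Suppose that, for some $\mu>0$ and $K\ge1$, a norm $|\cdot|_*$ satisfies
\[
|v|_s\le|v|_*\le K|v|_s,\qquad \big|e^{-t\nabla^2G(\beta)}v\big|_*\le e^{-\mu t}|v|_*\qquad\text{for all }v,\ \beta\text{ and }t\ge0 .
\]
Let Assumption~\ref{a2} hold and put $\kappa=K\sup_\beta\|\nabla^2G(\beta)\|_s/\mu$. If $0<\alpha\le\alpha^*/(100\kappa)^2$, then
\[
\big\||\beta_k-\beta_k'|_s\big\|_q\le2K(1-\alpha\mu/4)^k|\beta_0-\beta_0'|_s ,
\]
and the statements on $\pi_\alpha$ in Theorem~\ref{thm:gmc} remain true.
\end{theorem}

If $G$ is quadratic with Hessian $\Sigma$, the condition is equivalent to $\|e^{-t\Sigma}\|_s\le Ke^{-\mu t}$, as one sees by taking $|v|_*=\sup_{t\ge0}e^{\mu t}|e^{-t\Sigma}v|_s$. It is then also necessary. Indeed, contraction with the factor $K(1-\alpha\mu)^k$ gives $\|(I-\alpha\Sigma)^k\|_s\le K(1-\alpha\mu)^k$ by Jensen's inequality. Averaging over a Poisson variable $k$ with mean $t/\alpha$ gives the bound on $e^{-t\Sigma}$.

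For example, $\Sigma=I+16\,\one\one^\top/d$ satisfies the condition with $\mu=1$ and $K=2$. If $4$ divides $d$, it violates Assumption~\ref{a1} for every $s\ge4$. To see this, test with a vector having $d/4$ entries equal to $1$ and the others equal to $-1/2$.

\section{Moment Convergence of SGD and ASGD}\label{sec:mom}

\subsection{Convergence of SGD}

\begin{theorem}[Moment bound for SGD]\label{thm:mom}
Let Assumptions~\ref{a1} and~\ref{a2} hold and $0<\alpha\le\alpha^*/4$. For all $k\ge0$,
\[
\big\||\beta_k-\beta^*|_s\big\|_q\le(1-\alpha\mu/4)^k|\beta_0-\beta^*|_s+R,\qquad
R=8\sigma\sqrt{\frac{m\alpha}\mu}+\frac{20M}{\mu}(m\alpha\mu)^{1-1/p}.
\]
\end{theorem}

Since $m\alpha\mu\le1$, we have $R\le28M\sqrt{m\alpha/\mu}$, which is the order in \cite[Theorem 2]{LLSW}. For $p>2$, the constant $M$ now multiplies only a higher power of $\alpha$.

\subsection{Convergence of Averaged SGD}

Fix a burn-in time $k_0$ with $(1-\alpha\mu/4)^{k_0}|\beta_0-\beta^*|_s\le R$, and let $\bar\beta_k=k^{-1}\sum_{j=k_0+1}^{k_0+k}\beta_j$.

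\begin{theorem}[Moment bound for ASGD]\label{thm:avg}
In the setting of Theorem~\ref{thm:mom}, suppose that a matrix $H$ satisfies $|\nabla G(\beta)-H(\beta-\beta^*)|_s\le\Lambda|\beta-\beta^*|_s^2$ for all $\beta$. Then
\[
\big\||\bar\beta_k-\beta^*|_s\big\|_{q/2}\le\frac C\mu\Big\{(\sigma+RV)\sqrt{\frac mk}+(M+RL)\Big(\frac mk\Big)^{1-1/p}+\frac R{\alpha k}+\Lambda R^2\Big\}.
\]
If $\Lambda=0$, the bound holds with $q$ in place of $q/2$.
\end{theorem}

\section{Optimal Learning Rate for Large Dimension}\label{sec:opt}

The following converse to Theorem~\ref{thm:gmc} covers $s=s_d$ for all large $d$.

\begin{theorem}[Optimality of the range]\label{thm:low}
There is a universal constant $C_0$ with the following property. Let
\[
s\ge C_0,\qquad d\ge e^{s/2},\qquad 2<q\le s,\qquad 0<C_0\mu\le V\le L,\qquad \alpha\ge C_0\alpha^* .
\]
Then there is a loss satisfying Assumptions~\ref{a1} and~\ref{a2} with these constants and with $\nabla g(0,\xi)=0$, such that $\EE|\beta_k|_s^q$ grows exponentially for some $\beta_0$. If $\lambda\le s/80$, then $q=2$ is allowed as well, and even $\EE|\beta_k|_s$ grows exponentially.
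\end{theorem}

The sequence started at zero stays there. So GMC fails for this loss in every norm, even if a dimension-dependent factor is allowed in \eqref{gmc}. Taking $V=L$ shows that the order of \eqref{old} is the best possible in terms of $\mu$ and $L$ alone. Any gain in order has to use further information, such as $V$.

Now consider least squares, $g(\beta,\xi)=(y-x^\top\beta)^2/2$ with $y=x^\top\beta^*+\epsilon$, where $\epsilon$ is centered and independent of $x$. Take $s=s_d$ and either of the following models.
\begin{itemize}
\item[(a)] \emph{Heavy tails.} Here $q=3$, Assumption~\ref{a1} holds with $\mu\asymp1$, $\|\epsilon\|_3\lesssim1$, and $\|x^\top u\|_6\lesssim|u|_2$ for all $u$.
\item[(b)] \emph{Sparsity.} Here $q=s_d$ and $|\epsilon|\lesssim1$. The support of $x$ is a uniformly random set of a given size $\nu\in\{1,\ldots,d\}$. The entries on it are $\pm\sqrt{d/\nu}$, with independent fair signs.
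\end{itemize}

\begin{proposition}[Linear regression]\label{prop}
For large $d$, both models have $\alpha^*\gtrsim1/(d\log d)$. With $\alpha=c/(d\log d)$ and $k\ge d\log d$,
\[
\big\||\bar\beta_k-\beta^*|_\infty\big\|_q\lesssim\sqrt{\frac{\log d}{k}} .
\]
The constants depend only on those in (a) and (b). Conversely, a vector $x$ of independent signs belongs to both models, and for it \eqref{gmc} fails whenever $\alpha\ge C/(d\log d)$.
\end{proposition}

For some designs, the estimate of $L$ in \cite{LLSW} can itself be sharpened. This does not account for the gain. In model (b) with $\nu=1$, testing with $\beta-\beta'=\one$ gives $L\ge d/e$ for every $q\ge2$. Hence \eqref{old} cannot exceed the order $1/(d^2\log d)$, and Theorem~\ref{thm:gmc} gains a factor $d$. In model (a), add $\pm d^{1/6}$ to one uniformly chosen entry of a vector of independent signs. The same test gives $L\gtrsim d^{2/3}$, and the gain is $d^{1/3}$.

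\section{Proof Sketches}

Complete proofs are in Section~\ref{sec:app}.

\subsection{A Moment Inequality with Coordinatewise Variances}

All upper bounds follow from the next inequality.

\begin{lemma}[One-step inequality]\label{lem:key}
Let $x\in\RR^d$ be fixed, let $y$ be a random vector, and let $w>0$. Suppose that
\[
|x|_s\le w,\qquad[y]_s\le vw,\qquad\||y|_s\|_q\le lw,\qquad
D:=|x|_s^{q-s}\langle x^{\odot(s-1)},\EE y\rangle\le0,
\]
where $D=0$ if $x=0$. For every $\delta\in(0,1]$ with $q\eps_\delta(v,l)\le4$,
\[
\EE|x+y|_s^q\le|x|_s^q+qD+q\eps_\delta(v,l)\,w^q .
\]
\end{lemma}

The proof compares each $y_i$ with the corresponding $x_i$. If $|y_i|\le\delta|x_i|$, the curvature in that coordinate is at most $e^{s\delta}$ times its value at $x$. Expectations can then be taken before summing over coordinates, which produces $[y]_s$. The other coordinates contribute a $p$-th power of $|y|_s$. Balancing the two contributions gives $\alpha^*$.

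\begin{lemma}[Choice of the truncation level]\label{lem:cal}
Let $0<\mu\le V\le L$, and let $\alpha^*=\alpha^*(\mu,V,L)$ be given by \eqref{astar}.
\begin{itemize}
\item[(i)] We have $b\ge\mu/L^2$ and $\min\{\mu/V^2,b\}/(146m)\le\alpha^*\le\mu/(101mV^2)$. In particular, $m\alpha^*\mu\le1/101$.
\item[(ii)] For $t\ge1$, $\alpha^*(\mu,tV,tL)\ge t^{-2}\alpha^*(\mu,V,L)$.
\item[(iii)] There is $\delta\in(0,1]$ with $\eps_\delta(\alpha V,\alpha L)\le\mu\alpha^2/\alpha^*$ for all $0<\alpha\le\alpha^*$.
\end{itemize}
\end{lemma}

\subsection{An Unstable Loss}

For Theorem~\ref{thm:low} we use a smooth norm $\phi$ that is large as soon as more than $d^{4/5}$ coordinates are large. Each coordinate receives independent noise proportional to $\phi(\beta)$. When $\alpha$ is a large multiple of $\alpha^*$, at least of order $d^{9/10}$ coordinates make a long excursion before the drift can act. These excursions double $\phi$, which doubles the noise, and the process repeats. The noise must also be a gradient. This creates extra terms, which are small because no single coordinate has much influence on $\phi$.

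\section{Conclusions and Discussion}

In the max-norm regime of Theorem~\ref{thm:low}, the worst-case stable range of SGD is given by \eqref{astar} up to a universal constant. We do not claim optimality for $q>s$, or for $q=2$ when $\lambda>s/80$. The constant $101$ has not been optimized, and \eqref{old} has the better constant when $V$ is close to $L$. For non-quadratic $G$, Theorem~\ref{thm:avg} halves the moment order, so it complements the ASGD bound of \cite{LLSW} without containing it. Finally, the losses in Theorem~\ref{thm:low} are convex on average but need not be convex for each sample. We leave open the exact range for convex sample losses.

\section{Technical Appendices}\label{sec:app}

In this section, $|\cdot|$ applied to a vector means $|\cdot|_s$.

\subsection{Existence and Uniqueness of the Minimizer}\label{sec:min}

Assumption~\ref{a1} is preserved when $G$ is convolved with a smooth, compactly supported probability density. Each Hessian $H$ of the smoothed function is symmetric and satisfies $\langle v^{\odot(s-1)},Hv\rangle\ge\mu|v|^s$. Taking $v$ to be an eigenvector shows that every eigenvalue is at least $\mu$. So the smoothed functions are $\mu$-strongly convex in the usual sense, and so is their limit $G$.

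\subsection{Proofs of the Moment Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By scaling, assume $w=1$. Let $\eps_1,\eps_2$ be the two terms of $\eps_\delta(v,l)$. The condition $q\eps_2\le4$ forces $l\le1$, so $l^q\le l^p\le\eps_2$. This settles the case $x=0$.

For $x\ne0$, put $Q=\sum_i|x_i|^{s-2}y_i^2$. By H\"older's inequality,
\begin{equation}\label{Q}
|x|^{q-s}\,\EE Q\le|x|^{q-2}[y]_s^2\le v^2 .
\end{equation}
Let $f(\tau)=|x+\tau y|^q$. Wherever $z=x+\tau y\neq0$,
\begin{align}
f''(\tau)&=q(s-1)|z|^{q-s}\sum_i|z_i|^{s-2}y_i^2+q(q-s)|z|^{q-2s}\langle z^{\odot(s-1)},y\rangle^2\notag\\
&\le q(m-1)|z|^{q-s}\sum_i|z_i|^{s-2}y_i^2 .\label{f2}
\end{align}
Here we drop the second term if $q\le s$, and apply the Cauchy--Schwarz inequality to it otherwise.

\textbf{Case I: $q\le s$.} In view of \eqref{Q}, it suffices to prove the pointwise bound
\begin{equation}\label{pt}
f(1)-f(0)-f'(0)\le\frac{q(s-1)}2e^{2s\delta}|x|^{q-s}Q+q\delta\big(5|y|/\delta\big)^q .
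\end{equation}
By homogeneity we may take $|x|=1$. Put $t=|y|$. If $t>\delta/4$, then $1+t\le5t/\delta$, and the left side is at most
\[
(1+t)^q-1+qt\le2qt(1+t)^{q-1}\le q\delta(5t/\delta)^q .
\]
Now let $t\le\delta/4$ and $\tau\in[0,1]$. Then $|z|\ge\max\{e^{-\delta},3/4\}$. Distinguishing whether $|y_i|\le\delta|x_i|$ or not, we get
\[
|z_i|^{s-2}y_i^2\le(1+\delta)^{s-2}|x_i|^{s-2}y_i^2+(2/\delta)^{s-2}|y_i|^s .
\]
So \eqref{f2} gives $f''\le q(s-1)\{e^{2s\delta}Q+(4/3)^{s-q}(2/\delta)^{s-2}t^s\}$. Since $2t/\delta\le1/2$, the last term in braces is at most $(2/3)^s\delta^2(3t/\delta)^q$. As $(s-1)(2/3)^s\le1$, Taylor's formula yields \eqref{pt}.

\textbf{Case II: $q>s$.} Let $y_i'=y_i\mathbf 1\{|y_i|\le\delta|x_i|\}$ and $\gamma=(2/\delta)^{s-1}l^s$. Then $\gamma\le0.08\,\eps_2$. On the coordinates where $y_i'\ne y_i$, we have $|x_i|+|y_i|\le2|y_i|/\delta$. Therefore
\[
|\langle x^{\odot(s-1)},y-y'\rangle|\le\delta^{1-s}|y|^s,\qquad
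|x+y|^s\le|x+y'|^s+s(2/\delta)^{s-1}|y|^s .
\]
Apply \eqref{f2} with $y'$ in place of $y$, so that $|z_i|\le(1+\delta)|x_i|$. With \eqref{Q} and the first inequality above, this gives
\[
A:=\EE|x+y'|^q\le|x|^q+qD+q\gamma+q\eps_1\le5 .
\]
The second inequality, Minkowski's inequality in $L^{q/s}$ and the mean value theorem give
\[
\EE|x+y|^q\le(A^{s/q}+s\gamma)^{q/s}\le A+q\gamma(5^{s/q}+s\gamma)^{q/s}\le A+5e^{q\gamma}q\gamma\le A+7q\gamma,
\]
because $q\gamma\le0.32$. Since $8\gamma\le\eps_2$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cal}]
First, $b=L^{-1}(\mu/L)^{1/(p-1)}\ge\mu/L^2$. Put $a=\mu/V^2$. The function
\[
101\alpha^*=\min\{b,\ b\log(1+a/b)/m\}
\]
is nondecreasing in $a$ and $b$ and homogeneous of degree one. It therefore lies between $\min\{a,b\}(\log2)/m$ and $a/m$, which proves (i). Replacing $(V,L)$ by $(tV,tL)$ multiplies each of $a,b$ by at least $t^{-2}$, which proves (ii).

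For (iii), take $\delta=\min\{1,\max\{\lambda,1\}/(4m)\}$ and put $u=\alpha/(101\alpha^*)\le1/101$. Then $\alpha/\delta\le4ub$, so
\[
\delta(5\alpha L/\delta)^p=5\alpha\mu\Big(\frac{5\alpha}{b\delta}\Big)^{p-1}\le5\alpha\mu(20u)^{p-1}\le100u\alpha\mu .
\]
Also $\alpha\le ub\lambda/m$ and $bV^2=\mu/(e^\lambda-1)$, so
\[
\frac{m-1}2e^{2m\delta}\alpha^2V^2\le\frac{u\alpha\mu}2\cdot\frac{\lambda e^{\max\{\lambda,1\}/2}}{e^\lambda-1}\le u\alpha\mu .
\]
The last step uses $e^\lambda-1\ge\lambda e^{\lambda/2}$. The two bounds sum to $\mu\alpha^2/\alpha^*$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:gmc}}

\begin{proof}[Proof of Theorem~\ref{thm:gmc}]
By Lemma~\ref{lem:cal}(iii), it suffices to prove the general statement. Let $\eps=\eps_\delta(\alpha V,\alpha L)<\alpha\mu$. Since $\eps\ge(m-1)\alpha^2\mu^2/2$, we have $r>0$ and $q\eps<q\alpha\mu<2q/(m-1)\le4$.

Apply Lemma~\ref{lem:key} with $x=\beta-\beta'$, $y=-\alpha\{\nabla g(\beta,\xi)-\nabla g(\beta',\xi)\}$ and $w=|x|$. Assumption~\ref{a1} gives $D\le-\alpha\mu|x|^q$. With Bernoulli's inequality,
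\begin{equation}\label{one}
\EE|x+y|^q\le(1-q\alpha\mu+q\eps)|x|^q\le r^q|x|^q .
\end{equation}
Conditioning on the past and iterating proves \eqref{gmc}.

Consider the laws with finite $q$-th moment, under the $q$-Wasserstein distance induced by $|\cdot|_s$. This space is complete. The transition kernel maps it into itself by Assumption~\ref{a2}, and contracts it by \eqref{gmc}. So there is a fixed point $\pi_\alpha$, to which the law of $\beta_k$ converges from every starting point. By dominated convergence, weak convergence then holds from every initial law. Hence no other stationary law exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relax}]
Let $\bar L=\sup_\beta\|\nabla^2G(\beta)\|_s$. The hypothesis forces all eigenvalues of the Hessians to be at least $\mu$. Thus $\mu\le\bar L\le V$ and $\kappa\ge K\ge1$. For $\Delta_k=\beta_k-\beta_k'$, write
\[
\Delta_k=(I-\alpha H_k)\Delta_{k-1}-\alpha e_k .
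\]
Here $H_k$ is the average Hessian on the segment from $\beta'_{k-1}$ to $\beta_{k-1}$. Conditionally on the past, $e_k$ is centered, $[e_k]_s\le V|\Delta_{k-1}|$ and $\||e_k|\|_q\le2L|\Delta_{k-1}|$.

The matrices $H$ with $\|e^{-tH}\|_*\le e^{-\mu t}$ for all $t\ge0$ form a closed set, which is convex by the Lie product formula. This set therefore contains $H_k$. Using Lemma~\ref{lem:cal}(i),
\[
\|I-\alpha H_k\|_*\le e^{-\alpha\mu}+K\alpha^2\bar L^2\le1-\alpha\mu/2 .
\]
Define $Z_0=0$, $Z_k=(1-\alpha\mu)Z_{k-1}-\alpha e_k$ and $Y_k=\Delta_k-Z_k$. Then $Y_k=(I-\alpha H_k)Y_{k-1}+\alpha(\mu I-H_k)Z_{k-1}$, so
\begin{equation}\label{Y}
|Y_k|_*\le(1-\alpha\mu/2)|Y_{k-1}|_*+2\alpha\mu\kappa|Z_{k-1}| .
\end{equation}
Apply Lemma~\ref{lem:key} conditionally, with $x=Z_{k-1}$, $y=Z_k-Z_{k-1}$ and $w=\max\{|Z_{k-1}|,|\Delta_{k-1}|/(32\kappa)\}$. We may take $v=65\kappa\alpha V$ and $l=65\kappa\alpha L$. Parts (ii) and (iii) of Lemma~\ref{lem:cal} provide $\delta$ with $\eps_\delta(v,l)\le\alpha\mu/2$. Hence
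\begin{equation}\label{Z}
\EE|Z_k|^q\le\Big(1-\frac{q\alpha\mu}2\Big)\EE|Z_{k-1}|^q+\frac{q\alpha\mu}2(32\kappa)^{-q}\,\EE|\Delta_{k-1}|^q .
\end{equation}

Let $a_k=K(1-\alpha\mu/4)^k|\Delta_0|$. We claim that $\||Y_k|_*\|_q\le a_k$ and $\||Z_k|\|_q\le a_k/(8\kappa)$. Together these give $\||\Delta_k|\|_q\le2a_k$, as required. The claim is clear for $k=0$. If it holds at $k-1$, then \eqref{Y} gives the first bound at $k$. By \eqref{Z},
\[
\EE|Z_k|^q\le\Big(1-\frac{q\alpha\mu}2+\frac{q\alpha\mu}{2}\,2^{-q}\Big)\Big(\frac{a_{k-1}}{8\kappa}\Big)^q\le\Big(\frac{a_k}{8\kappa}\Big)^q,
\]
which is the second bound. Stationarity follows as before, since a power of the kernel is a contraction.
\end{proof}

\subsection{Proofs for Section~\ref{sec:mom}}

In this subsection, $\Delta_k=\beta_k-\beta^*$.

\begin{proof}[Proof of Theorem~\ref{thm:mom}]
Condition on $x=\Delta_{k-1}$. Then $\Delta_k$ is the midpoint of
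\[
X_1=x-2\alpha\{\nabla g(\beta_{k-1},\xi_k)-\nabla g(\beta^*,\xi_k)\}\quad\text{and}\quad X_2=x-2\alpha\nabla g(\beta^*,\xi_k).
\]
Since $2\alpha\le\alpha^*/2$, the first inequality in \eqref{one} and Lemma~\ref{lem:cal}(iii) give $\EE|X_1|^q\le(1-q\alpha\mu)|x|^q$.

For $X_2$, use Lemma~\ref{lem:key} with $D=0$, $w=\max\{|x|,R\}$ and $\delta=1/m$. By the definition of $R$,
\[
\eps_{1/m}\Big(\frac{2\alpha\sigma}R,\frac{2\alpha M}R\Big)\le\frac{2e^2m\alpha^2\sigma^2}{R^2}+\frac1m\Big(\frac{10m\alpha M}R\Big)^p\le\frac{\alpha\mu}2 .
\]
So $\EE|X_2|^q\le|x|^q+\frac12q\alpha\mu(|x|^q+R^q)$. Convexity of $|\cdot|^q$ now gives
\[
\EE|\Delta_k|^q\le(1-q\alpha\mu/4)\,\EE|\Delta_{k-1}|^q+(q\alpha\mu/4)R^q .
\]
By iteration, $\EE|\Delta_k|^q\le(1-\alpha\mu/4)^{qk}|\Delta_0|^q+R^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
Shift the time index by $k_0$. Then $\||\Delta_j|\|_q\le2R$ for all $j\ge0$. Put $e_j=\nabla g(\beta_j,\xi_{j+1})-\nabla G(\beta_j)$ and $X_j=e_1+\cdots+e_j$. Summing the recursion gives the usual Polyak--Juditsky identity
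\begin{equation}\label{PJ}
H(\bar\beta_k-\beta^*)=\frac{\Delta_1-\Delta_{k+1}}{\alpha k}-\frac1k\sum_{j=1}^k\{\nabla G(\beta_j)-H\Delta_j\}-\frac{X_k}k .
\end{equation}
Differentiating Assumption~\ref{a1} at $\beta^*$ and using H\"older's inequality gives $|Hu|\ge\mu|u|$ for all $u$. The first term on the right of \eqref{PJ} is at most $4R/(\alpha k)$ in $L^q$. The second is at most $4\Lambda R^2$ in $L^{q/2}$.

For the third term, let $v=\sigma+RV$, $l=M+2RL$ and $w_j=1+|\Delta_j|/R$. Then $\|w_j\|_q\le3$. Conditionally on the past, $e_j$ is centered, $[e_j]_s\le vw_j$ and $\||e_j|\|_q\le lw_j$. Put
\[
T=8v\sqrt{mk}+20\,l\,m^{1-1/p}k^{1/p}.
\]
If $k\le m$, the triangle inequality gives $\||X_k|\|_q\le3kl\le T$. If $k>m$, note that $\eps_{1/m}(v/T,l/T)\le1/k$. Lemma~\ref{lem:key} with $w=\max\{|X_{j-1}|,Tw_j\}$ then gives
\[
\EE|X_j|^q\le(1+q/k)\EE|X_{j-1}|^q+(q/k)(3T)^q .
\]
In both cases $\||X_k|\|_q\le3eT$. Inserting the three bounds into \eqref{PJ} proves the theorem.
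\end{proof}

\subsection{Construction of the Unstable Loss}\label{sec:con}

In this subsection, $2\le q\le s$, the number $s$ exceeds a universal constant, and $d=\lceil e^{s/2}\rceil$. Thus $|x|_\infty\le|x|\le e|x|_\infty$. Put $N=d^{4/5}$.

Fix a smooth, even, convex function $\Psi$ that vanishes on $[-1,1]$ and has $\Psi'=1$ on $[2,\infty)$. Let $\phi$ be the norm with unit ball $\{u:\sum_i\Psi(u_i)\le N\}$. For $\beta\ne0$ write $u=\beta/\phi(\beta)$, so that $\sum_i\Psi(u_i)=N$. Since $\Psi(3)\ge1$,
\begin{equation}\label{count}
\#\{i:|\beta_i|\ge3\phi(\beta)\}\le N .
\end{equation}
By convexity, $J:=\sum_iu_i\Psi'(u_i)\ge N$. The implicit function theorem shows that $\phi$ is smooth away from zero, with $\nabla\phi=\Psi'(u)/J$. Hence
\begin{equation}\label{grad}
|\nabla\phi|_1\le1,\qquad|\nabla\phi|_\infty\le1/N,\qquad|\nabla\phi|_2^2\le1/N .
\end{equation}
At the origin we set $u=0$ and use the subgradient $\nabla\phi(0)=0$.

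Fix a smooth, compactly supported $h$ with $h(t)=t$ on $[-100,100]$, and let $\tilde h(t)=2h(t)-th'(t)$. For $\theta\in(0,1]$, let $\zeta$ have independent entries, equal to $\pm1$ with probability $\theta/2$ each and to zero otherwise. Define
\[
U(\beta,\zeta)=\phi(\beta)^2\langle\zeta,h(u)\rangle .
\]
This function of $\beta$ is positively homogeneous of degree two and smooth away from zero, so it is $C^1$ on $\RR^d$. It has mean zero, and
\begin{equation}\label{dU}
\nabla U=\phi\,\{\zeta\odot h'(u)+S\nabla\phi\},\qquad S=\langle\zeta,\tilde h(u)\rangle .
\end{equation}

\begin{lemma}[Lipschitz constants]\label{lem:lip}
For all $\beta,\beta'$,
\[
[\nabla U(\beta,\zeta)-\nabla U(\beta',\zeta)]_s\le C\sqrt\theta\,|\beta-\beta'|,\qquad
\big\||\nabla U(\beta,\zeta)-\nabla U(\beta',\zeta)|\big\|_q\le C|\beta-\beta'| .
\]
\end{lemma}

\begin{proof}
Fix $\beta\ne0$ and $|v|_\infty\le1$. Put $a=\langle\nabla\phi,v\rangle$ and $w=v-au$. Then $|a|\le1$, $|w_i|\le1+|u_i|$, and the derivative of $u$ in the direction $v$ is $w/\phi$. Since $\langle\Psi'(u),w\rangle=0$,
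\[
\phi\,\nabla^2\phi\,v=\frac{\Psi''(u)\odot w}{J}-\frac{\Psi'(u)}{J^2}\sum_ju_j\Psi''(u_j)w_j .
\]
As $\Psi''$ has compact support, the entries of this vector are at most $C/N+Cd/N^2\le Cd^{-3/5}$ in absolute value. Differentiating \eqref{dU} gives
\[
\nabla^2U\,v=\zeta\odot\{ah'(u)+h''(u)\odot w\}+\langle\zeta,a\tilde h(u)+\tilde h'(u)\odot w\rangle\nabla\phi+S\,\phi\,\nabla^2\phi\,v .
\]
Since $h$ has compact support, this has the form
\[
\zeta\odot f_1+d^{-3/5}\{\langle\zeta,f_2\rangle f_3+\langle\zeta,f_4\rangle f_5\}
\]
with deterministic vectors satisfying $|f_j|_\infty\le C$. We have $\|\langle\zeta,f_j\rangle\|_2\le C\sqrt{\theta d}$. Khintchine's inequality gives $\|\langle\zeta,f_j\rangle\|_q\le C\sqrt{qd}$. Therefore
\[
[\nabla^2Uv]_s\le C\sqrt\theta,\qquad \||\nabla^2Uv|\|_q\le C(1+\sqrt q\,d^{-1/10})\le C',
\]
where the last step uses $q\le2\log d$. Integrating along the segment from $\beta'$ to $\beta$ proves the lemma.
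\end{proof}

\begin{lemma}[Growth]\label{lem:grow}
Let $n\ge1$ be an integer and let $\eta\in(0,1]$. Suppose that
\begin{equation}\label{cond}
n\{\log(1/\theta)+\eta^2\}\le s/40,\qquad\text{and}\qquad \eta=1\ \text{ or }\ \eta^2n\ge392 .
\end{equation}
Put $\omega=14/(\eta n)$ and $z_j=z_{j-1}+\omega\nabla U(z_{j-1},\zeta_j)$, where the $\zeta_j$ are i.i.d.\ copies of $\zeta$. Then, for all $j\ge0$,
\[
\EE\phi(z_j)\ge(3/2)^{\lfloor j/n\rfloor}\phi(z_0).
\]
\end{lemma}

\begin{proof}
The sequence $z_j$ is a martingale, so $\phi_j=\phi(z_j)$ is a submartingale. By homogeneity and the Markov property, it suffices to show $\EE\phi_n\ge3/2$ when $\phi_0=1$. Let $\tau=n\wedge\inf\{j:\phi_j\ge2\}$. Since $\EE\phi_n\ge\EE\phi_\tau$, it is enough to prove $\PP(\phi_\tau\ge2)\ge3/4$. Note that $\omega^2n\le196$. All $o(1)$ terms below are uniform in the parameters as $d\to\infty$.

\textbf{Step 1: many coordinates make an excursion.} Let
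\[
E_i=\Big\{\max_{j\le n}\Big|\omega\sum_{t\le j}\zeta_{t,i}-\frac{14j}n\Big|\le1\Big\}.
\]
Let $\mathbb Q$ be the law under which $\zeta_{1,i},\ldots,\zeta_{n,i}$ are independent signs with mean $\eta$. Kolmogorov's inequality gives $\mathbb Q(E_i)\ge1-\omega^2n(1-\eta^2)\ge1/2$. The relative entropy $\mathcal K$ of $\mathbb Q$ with respect to the original law satisfies
\[
\mathcal K\le n\{\log(1/\theta)+\eta^2\}\le(\log d)/20 .
\]
The data-processing inequality gives $\mathbb Q(E_i)\log(1/\PP(E_i))\le\mathcal K+\log2$. Hence $\PP(E_i)\ge d^{-1/10}/4$.

The events $E_i$ are independent, and \eqref{count} shows that $|z_{0,i}|\le3$ for at least $d-N$ indices. By Chebyshev's inequality, with probability $1-o(1)$ at least $d^{9/10}/8$ indices satisfy both $E_i$ and $|z_{0,i}|\le3$.

\textbf{Step 2: the error terms are small.} Define
\[
B_j=\omega\sum_{t\le j\wedge\tau}\langle\nabla\phi(z_{t-1}),\nabla U(z_{t-1},\zeta_t)\rangle,\qquad A_j=\phi_{j\wedge\tau}-B_j .
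\]
By convexity of $\phi$, the sequence $A_j$ is nondecreasing, with $A_0=1$. The sequence $B_j$ is a martingale. By \eqref{grad} and \eqref{dU}, its increments have variance at most $C\omega^2(1/N+d/N^2)$. Doob's inequality gives $\EE\max_{j\le n}B_j^2\le Cd^{-3/5}$.

Let $S_t$ be the value of $S$ at $(z_{t-1},\zeta_t)$. The martingales
\[
W_{j,i}=\omega\sum_{t\le j\wedge\tau}\{B_{t-1}\zeta_{t,i}+\phi_{t-1}S_t\,\partial_i\phi(z_{t-1})\}
\]
likewise satisfy $\EE\max_{j\le n}W_{j,i}^2\le Cd^{-3/5}$. So the expected number of indices with $\max_j|W_{j,i}|>1$ is at most $Cd^{2/5}$.

Call $i$ good if $E_i$ holds, $|z_{0,i}|\le3$ and $\max_j|W_{j,i}|\le1$. By Step 1 and Markov's inequality, with probability $1-o(1)$ there are more than $N$ good indices and $\max_j|B_j|\le1/2$.

\textbf{Step 3: the norm doubles.} Work on this event, and suppose that $\phi_j<2$ for all $j\le n$. Then $\tau=n$, $1\le A_j\le5/2$ and $\phi_j\ge1/2$. We claim that every good $i$ satisfies
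\begin{equation}\label{track}
\Big|z_{j,i}-\frac{14}n\sum_{t\le j}A_{t-1}\Big|\le8,\qquad 0\le j\le n .
\end{equation}
This holds for $j=0$. Suppose that it holds at all times $t<j$. At those times $|z_{t,i}|\le43$, so $|z_{t,i}|/\phi_t\le86$ and $h'(z_{t,i}/\phi_t)=1$. By \eqref{dU},
\[
z_{j,i}=z_{0,i}+\omega\sum_{t\le j}A_{t-1}\zeta_{t,i}+W_{j,i}.
\]
On $E_i$, summation by parts and the monotonicity of $A$ give
\[
\Big|\sum_{t\le j}A_{t-1}\Big(\omega\zeta_{t,i}-\frac{14}n\Big)\Big|\le A_{j-1}+(A_{j-1}-A_0)\le4 .
\]
The total error is at most $3+4+1$, which proves \eqref{track}.

At $j=n$ we obtain $z_{n,i}\ge6>3\phi_n$ for more than $N$ indices. This contradicts \eqref{count}. Hence $\PP(\phi_\tau\ge2)=1-o(1)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:opt}}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Here $p=q$ and $m=s$. Put $C_1=C_0/202$, so that $\alpha\ge2C_1b\min\{1,\lambda/s\}$. We take $C_0$ large.

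Suppose first that $\lambda>s/80$, in which case $q>2$ and $\alpha\ge9b$. Take $g=\frac12(\mu+X)|\beta|_2^2$, where $X=\pm T$ with probability $\frac12(L/2T)^q$ each and $X=0$ otherwise. Then $\|X\|_q=L/2$, and $\|X\|_2\to0$ as $T\to\infty$. So the assumptions hold for large $T$. Moreover,
\[
\EE|1-\alpha\mu-\alpha X|^q\longrightarrow|1-\alpha\mu|^q+(\alpha L/2)^q\ge1-q\alpha\mu+9^{q-1}2^{-q}\alpha\mu>1 .
\]
Thus the $q$-th moment grows exponentially when $T$ is large.

From now on let $\lambda\le s/80$ and $q\ge2$. If $\alpha\mu>1/10$, then $\alpha V\ge3$, and SGD diverges for $g=V|\beta|_2^2/2$. So assume $\alpha\mu\le1/10$. We may also assume $d=\lceil e^{s/2}\rceil$, because further coordinates can be given the loss $\mu\beta_i^2/2$.

We will choose $n,\theta,\eta$ satisfying \eqref{cond} and $\varrho:=10\alpha\mu n\le1$. Let $\chi$ be a Bernoulli variable with mean $\varrho$, independent of $\zeta$. With $\xi=(\chi,\zeta)$, set
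\[
g(\beta,\xi)=\frac\mu2|\beta|_2^2-\chi\,\frac{(1-\alpha\mu)\omega}{\alpha}\,U(\beta,\zeta).
\]
Then $G=\mu|\beta|_2^2/2$ satisfies Assumption~\ref{a1}, and $\nabla g(0,\xi)=0$. One SGD step maps $\beta$ to $(1-\alpha\mu)\{\beta+\chi\omega\nabla U(\beta,\zeta)\}$. By homogeneity, $\beta_k$ has the law of $(1-\alpha\mu)^kz_{I_k}$, where $z_0=\beta_0$ and $I_k\sim\mathrm{Bin}(k,\varrho)$ is independent of $(z_j)$. Lemma~\ref{lem:grow} and $\log(3/2)>0.4$ give
\[
\EE\phi(\beta_k)\ge\tfrac23\big\{(1-\alpha\mu)(1+0.4\varrho/n)\big\}^k\phi(\beta_0)\ge\tfrac23(1+2\alpha\mu)^k\phi(\beta_0).
\]
This is the required growth. By Lemma~\ref{lem:lip} and $\mu\le V/2$, Assumption~\ref{a2} holds once
\begin{equation}\label{need}
\frac{\sqrt{\varrho\theta}}{\alpha\eta n}\le cV\qquad\text{and}\qquad\frac{\varrho^{1/q}}{\alpha\eta n}\le cL
\end{equation}
for a small universal $c$. It remains to choose the parameters.

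\textbf{Case I: $\alpha\ge C_1\mu/(sV^2)$.} Take
\[
\theta=1,\qquad n=\lfloor1/(10\alpha\mu)\rfloor,\qquad\eta^2=\min\{1,s/(40n)\}.
\]
Then \eqref{cond} holds and $\varrho\le1$. Since $n\ge1/(20\alpha\mu)$,
\[
\frac1{\alpha\eta n}\le\max\Big\{20\mu,\sqrt{\frac{800\mu}{s\alpha}}\Big\}\le\frac{CV}{\sqrt{C_1}} .
\]
As $V\le L$, this gives \eqref{need}.

\textbf{Case II: $\alpha<C_1\mu/(sV^2)$.} Here $\lambda>1$. Indeed, $\lambda\le1$ would give $\alpha\ge2C_1b\lambda/s\ge C_1b(e^\lambda-1)/s=C_1\mu/(sV^2)$. Take
\[
\theta=e^{-\lambda},\qquad n=\lfloor s/(80\lambda)\rfloor\ge1,\qquad\eta=1 .
\]
Then \eqref{cond} holds, and $\varrho\le\alpha\mu s\le C_1\mu^2/V^2\le1$. Also $\alpha n\ge C_1b/80$. Using $\theta\mu/b\le V^2$ and $\mu^{1/q}b^{1/q-1}=L$, we get
\[
\frac{\sqrt{\varrho\theta}}{\alpha n}=\sqrt{\frac{10\mu\theta}{\alpha n}}\le\frac{CV}{\sqrt{C_1}},\qquad
\frac{\varrho^{1/q}}{\alpha n}=(10\mu)^{1/q}(\alpha n)^{1/q-1}\le\frac{CL}{\sqrt{C_1}} .
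\]
This gives \eqref{need} and completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
For $v=\beta-\beta'$, the gradient increment is $xx^\top v$. Also $\nabla g(\beta^*,\xi)=-\epsilon x$.

In model (a), $\|x^\top v\|_6\lesssim\sqrt d\,|v|_\infty$, $\|x_i\|_6\lesssim1$ and $\||x|_\infty\|_6\lesssim d^{1/6}$. In model (b), $\EE xx^\top=I$, so $\mu=1$. There we also have $\EE x_i^2(x^\top v)^2\le d|v|_\infty^2$, $|x|_\infty|x|_1=d$ and $|x|_\infty\le\sqrt d$. By H\"older's inequality and $d^{1/s}\le e$, in both models we may take
\[
V\asymp d^{1/2},\qquad L\asymp d^{1-1/p},\qquad\sigma\asymp1,\qquad M\asymp d^{1/2-1/p}.
\]
Then $b\asymp\mu/V^2\asymp1/d$, and Lemma~\ref{lem:cal}(i) gives the bound on $\alpha^*$.

For $\alpha=c/(d\log d)$ we have $R\asymp d^{-1/2}$. Theorem~\ref{thm:avg} with $\Lambda=0$ bounds the error by a constant times
\[
\sqrt{m/k}\,\big\{1+(dm/k)^{1/2-1/p}+(dm/k)^{1/2}\big\}.
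\]
This is $O(\sqrt{(\log d)/k})$ for $k\ge d\log d$.

For the converse, let $x$ consist of independent signs, let $\beta_0-\beta_0'=\one$, and put $S=\sum_ix_i$. Given $x$, let $\eta$ be a random sign with mean $-|S|/d$, and define $F(t)=\|1+t\eta\|_s$. Then
\[
|\beta_1-\beta_1'|/|\one|=F(\alpha|S|).
\]
The function $F$ is convex, with $F(0)=1$ and $F'(0)=-|S|/d$. For $0\le t<1$,
\[
F''(t)=(s-1)F(t)\,\mathrm{Var}_t\big(\eta/(1+t\eta)\big),
\]
where the variance is taken under the law of $\eta$ reweighted by $(1+t\eta)^s$. If $|S|\le d/2$ and $t\le1/s$, both signs have weight at least $c$, so $F''\ge cs$.

Thus $F(\alpha|S|)\ge1-\alpha S^2/d$ always, and this bound improves by $c\min\{s\alpha^2S^2,\alpha|S|\}$ when $|S|\le d/2$. For large $d$, the event $\sqrt d\le|S|\le d/2$ has probability at least $c$. Hence
\[
\EE|\beta_1-\beta_1'|/|\one|\ge1-\alpha+c\,\alpha\min\{s\alpha d,\sqrt d\}.
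\]
This exceeds one when $d$ is large and $\alpha\ge C/(sd)$.
\end{proof}

\end{document}
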